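# Viscous continuation in $O(\sqrt N)$ Newton steps for smooth, strictly monotone schemes without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo-transient continuation (Ψtc) is a standard globalization of Newton's method for steady problems with shocks, but its classical theory does not bound the number of steps as the mesh is refined. We study this question for $\lambda u+H(x,\nabla u)=0$, $\lambda>0$, on Cartesian grids with $N$ points in each of $d$ directions. No convexity is assumed. The scheme is strictly monotone and Lipschitz in $x$, and its derivative in the slopes is bounded and Lipschitz. We also need a slope bound, which is automatic for periodic problems that are uniformly Lipschitz in $x$. We analyze a variant of Ψtc that continues in an artificial viscosity, with one Newton step per timestep. Its error is $O(1/n)$ uniformly in the mesh, and it converges quadratically after $O(\sqrt N)$ steps. On one fixed one-dimensional problem, started from a uniform state, no choice of timesteps improves either bound by more than a factor $O(\log N)$. On the same problem classical Ψtc, with arbitrary local timesteps, needs at least of order $N/\log N$ steps.

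**Key words.** pseudo-transient continuation, artificial viscosity, shocks, Hamilton–Jacobi equations, iteration complexity

**AMS subject classifications.** 65H10, 65H20, 65N22, 35F21

## 1. Introduction

Pseudo-transient continuation (Ψtc) solves a discretized steady problem $F(u)=0$ by the iteration

$$u_{n+1}=u_n-(\delta_n^{-1}V+F'(u_n))^{-1}F(u_n). \tag{1.1}$$

Here $\delta_n$ is a growing timestep and $V$ is a scaling matrix, usually diagonal. Kelley and Keyes [10] analyzed the convergence of (1.1) when the transient tends to a stable steady state and $\delta_0$ is small. They were motivated by solutions with shocks that the initial iterate lacks. Their proof follows the transient accurately on a fixed mesh. It therefore does not say whether shocks can be put in place in substantially fewer steps than time marching takes. With $N$ grid points per direction, explicit marching takes $O(N\log(1/\tau))$ steps to reach accuracy $\tau$.

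We answer this question for discretizations of

$$\lambda u+H(x,\nabla u)=0,\qquad \lambda>0, \tag{1.2}$$

in $d$ dimensions. If $d=1$, then $v=u_x$ solves the balance law $\lambda v+H(x,v)_x=0$, and the kinks of $u$ are its shocks. For $d>1$, nonconvex Hamiltonians arise in differential games. We assume strict monotonicity, smoothness and a slope bound (Assumption 1.1), but no convexity. The results are as follows.

- Take $V$ to be the negative discrete Laplacian and add one term to (1.1). With an explicit timestep rule the error is $O(1/n)$ on every mesh, and quadratic convergence begins after $O(\sqrt N)$ steps (Theorem 2.5).
- With a known randomized linear solver, any accuracy $N^{-k}$ costs $N^{d+1/2+o(1)}$ expected operations (Corollary 3.2). The bound for marching is $O(N^{d+1}\log N)$.
- The exponent $1/2$ is optimal among all timestep rules for this iteration. With diagonal $V$, (1.1) can need of order $N/\log N$ steps under every rule (Theorem 4.1).

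Continuation in an artificial viscosity is an established practical device [8, 9]. What is new here is its complexity. For convex $H$, Newton's method is policy iteration and converges globally [13, 2]. The estimates of [16, 3] for first-order equations require of order $N$ and $N\log N$ iterations, respectively, and examples in which a front advances one cell per iteration are known [15, 2]. Policy iteration for nonconvex viscous equations is studied in [7], and Newton's method for viscous equations in [6]. The recent study [19] of continuation for hyperbolic transport reports that no Newton convergence theory is known there, even in one dimension, when the flux is neither convex nor concave. We know of no earlier $o(N)$ bound on the number of linear solves for general nonconvex $H$.

Several ideas are borrowed. Lemma 2.1 is a discrete form of the BMO estimate for quadratic backward stochastic equations [17]. Lemma 2.3 is a discrete form of an estimate of Evans [5] and Tran [18], proved with an exponential barrier of the kind used in [11]. The induction follows the pattern of short-step interior point methods [14].

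### 1.1. The basic algorithm

Let $h=1/N$, $\Gamma=h\mathbb Z^d/\mathbb Z^d$ and $E=\{\pm e_1,\dots,\pm e_d\}$. For a function $u$ on $\Gamma$ set

$$D_eu(x)=\frac{u(x)-u(x+he)}h,\qquad Du=(D_eu)_{e\in E},\qquad Vu=\frac1h\sum_{e\in E}D_eu .$$

Thus $V$ is the negative discrete Laplacian. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^E$ and $\|\cdot\|$ for the maximum norm over the grid.

The unknowns are the values of $u$ on a set $\Omega\subset\Gamma$. Values on $\Gamma\setminus\Omega$ are prescribed, and a function that takes them is called *admissible*. The periodic problem is the case $\Omega=\Gamma$. The scheme is

$$F(u)(x)=\lambda u(x)+g(x,Du(x))=0,\qquad x\in\Omega. \tag{1.3}$$

*Assumption* 1.1. There are positive constants $\sigma,K,M,R$, independent of $h$, with the following properties.

1. $g(x,\cdot)$ is continuously differentiable, $\partial g/\partial q_e\ge\sigma$, $|g_q|\le K$, and $|g_q(x,q)-g_q(x,q')|\le M|q-q'|$.
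2. $|g(x,q)-g(x+he,q)|\le Kh$ whenever $x,x+he\in\Omega$ and $|q|_\infty\le R$.
3. For every $\varepsilon\ge0$, the admissible solution of $F(u)+\varepsilon Vu=0$ satisfies $\|D_eu\|\le R$ for all $e$.

By part 1, every Jacobian of $F+\varepsilon V$ has the form $Lw=\lambda w+a\cdot Dw$ with $a_e>0$. Such an operator obeys the maximum principle: if $Lw\ge0$ on $\Omega$ and $w\ge0$ off $\Omega$, then $w\ge0$. We write $L^{-1}f$ for the solution of $Lw=f$ that vanishes off $\Omega$. The matrix $L^{-1}$ is nonnegative and $\|L^{-1}\|\le1/\lambda$. By Hadamard's theorem [12], the solution in part 3 exists and is unique, and it is $C^1$ in $\varepsilon$. We denote the root of $F$ by $u^*$.

Parts 2 and 3 follow from part 1 if $\Omega=\Gamma$ and

$$|g(x,q)-g(x+he,q)|\le\left(K_0+\tfrac12\lambda|q|_\infty\right)h\quad\text{for all }q. \tag{1.4}$$

To see this, subtract the equations at $x$ and $x+he$ and apply the maximum principle to $D_eu$. This gives $\lambda\|D_eu\|\le K_0+\frac12\lambda\max_{e'}\|D_{e'}u\|$, so we may take $R=2K_0/\lambda$ and $K\ge2K_0$. In particular, Assumption 1.1 holds for the periodic Lax–Friedrichs scheme whenever $H_x$ and $H_p$ are bounded, $H_p$ is Lipschitz in $p$, and the dissipation coefficient is a constant greater than $\frac12\sup|H_p|$.

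We study the iteration

$$u_{n+1}=u_n-(\delta_n^{-1}V+F'(u_n))^{-1}\left(F(u_n)+\delta_n^{-1}Vu_n\right), \tag{1.5}$$

which we call *viscous continuation*. It is one Newton step for $F(u)+\delta_n^{-1}Vu=0$. Like (1.1), it is a corrector for an implicit Euler step of $Vu'=-F(u)$. In (1.1) that step starts from $u_n$. In (1.5) it always starts from a fixed state annihilated by $V$.

### 1.2. Timestep control

The rule has one parameter $\kappa\in(0,1]$. Set

$$\xi_0=\kappa,\quad \xi_{n+1}=\xi_n+\kappa\min(\xi_n,\sqrt{\xi_n}),\quad \nu_n=\max(\xi_n^{-1},\sigma h),\quad \delta_n^{-1}=\nu_n-\sigma h. \tag{1.6}$$

The number $\nu_n$ is the artificial viscosity plus the viscosity $\sigma h$ that the scheme already contains.

The sequence $\xi_n$ reaches $1$ in a number of steps that depends only on $\kappa$. After that, $\sqrt{\xi_{n+1}}\ge\sqrt{\xi_n}+\kappa/3$. Hence

$$\xi_n\ge c(n+1)^2,\qquad n_*:=\min\{n:\delta_n=\infty\}\le C\sqrt N, \tag{1.7}$$

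where $c$ and $C$ depend only on $\kappa$ and $\sigma$. From step $n_*$ on, (1.5) is Newton's method for $F$.

### 1.3. Iteration phases

We use the three phases of [10].

1. *The initial phase.* The viscosity is large, and any iterate with bounded slopes lies in the Newton basin.
2. *The midrange.* Halving the viscosity $\nu$ moves the solution by $O(\sqrt\nu)$, while one Newton step corrects an error of order $\nu$. A halving therefore takes $O(\nu^{-1/2})$ steps.
3. *The terminal phase.* The artificial viscosity is gone and convergence is quadratic.

The standard local theory in the maximum norm only gives a Newton basin of radius of order $h^2$. Our main task is to find a norm in which the radius is of order $\nu$ and which changes little from one step to the next.

## 2. Exact Newton iteration

We treat the phases from last to first. Assumption 1.1 holds throughout. Constants depend only on $d,\lambda,\sigma,K,M,R$ unless we say otherwise.

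Put $G=F-\sigma hV$. For $\nu\ge\sigma h$ let $F_\nu=G+\nu V$, and let $u^\nu$ be its admissible root. Then $u^{\sigma h}=u^*$, and (1.5) is a Newton step for $F_{\nu_n}$. The operator $L=F_\nu'(u^\nu)$ has the form

$$Lw=\lambda w+a\cdot Dw,\qquad \nu/h\le a_e\le\nu/h+K. \tag{2.1}$$

We also have $|G'(u)w|\le\lambda|w|+K|Dw|$ pointwise, for every $u$.

### 2.1. Local convergence: Terminal phase

For a function $f$ on $\Omega$ let $[f]=\|L^{-1}|f|\|$. Because $L^{-1}$ is nonnegative, this is a monotone norm with

$$[1]\le1/\lambda,\qquad [f_1f_2]^2\le[f_1^2]\,[f_2^2].$$

For $w$ vanishing off $\Omega$ define

$$\|w\|_\nu=\frac M\nu[Lw],\qquad \omega_\nu(w)=M\left(\frac{[\,|Dw|^2]}{2\nu}\right)^{1/2}.$$

**Lemma 2.1.** *If $w$ and $z$ vanish off $\Omega$, then*

$$\|w\|\le\frac\nu M\|w\|_\nu,\qquad \omega_\nu(w)\le\|w\|_\nu,\qquad \frac{M^2}\nu[\,|Dw||Dz|\,]\le2\omega_\nu(w)\omega_\nu(z). \tag{2.2}$$

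*Proof.* The first bound follows from $|w|\le L^{-1}|Lw|$, and the third from the Cauchy–Schwarz inequality. For the second, $D_e(w^2)=2wD_ew-h(D_ew)^2$ gives

$$\nu|Dw|^2\le h\sum_ea_e(D_ew)^2=2wLw-L(w^2)-\lambda w^2\le2\|w\|\,|Lw|-L(w^2).$$

Apply $L^{-1}$ and discard $-w^2$. The result is $\nu[\,|Dw|^2]\le2\|w\|[Lw]\le2[Lw]^2$. □

**Lemma 2.2.** *Let $u$ be admissible with $\omega=\omega_\nu(u-u^\nu)\le1/4$. Then the Newton iterate $u_+$ for $F_\nu$ satisfies $\|u_+-u^\nu\|_\nu\le2\omega^2$.*

*Proof.* Let $w=u-u^\nu$ and $w_+=u_+-u^\nu$. Then

$$F_\nu'(u)w_+=F_\nu'(u)w-F_\nu(u)+F_\nu(u^\nu).$$

The Lipschitz continuity of $g_q$ gives the pointwise bound

$$|Lw_+|\le\tfrac12M|Dw|^2+M|Dw||Dw_+|. \tag{2.3}$$

By (2.2), $\|w_+\|_\nu\le\omega^2+2\omega\|w_+\|_\nu$. Since $2\omega\le1/2$, the claim follows. □

### 2.2. Increasing the timestep: Midrange phase

Differentiating $F_\nu(u^\nu)=0$ gives $\partial_\nu u^\nu=-L^{-1}Vu^\nu$. Inside a shock $Vu^\nu$ is of order $1/\nu$, but its norm $[Vu^\nu]$ is much smaller.

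**Lemma 2.3.** *There is $C_1$ such that $[Vu^\nu]\le C_1\nu^{-1/2}$ for all $\nu\ge\sigma h$. Consequently $\|u^\nu-u^*\|\le2C_1\sqrt\nu$.*

*Proof.* Write $u=u^\nu$, fix $k$, and let $y=D_{e_k}u$, so that $\|y\|\le R$. We show that

$$[\,|Dy|^2]\le C/\nu. \tag{2.4}$$

This suffices, because $Vu=\sum_kD_{-e_k}D_{e_k}u$ and $[f]^2\le[f^2]/\lambda$.

Suppose first that both $x$ and $x'=x+he_k$ lie in $\Omega$, and put $t=-Dy(x)$. Subtract the equations at $x$ and $x'$, and note that $Du(x)-Du(x')=-ht$. Parts 1 and 2 of Assumption 1.1 give

$$|\bar a\cdot t|\le K_1:=K+\lambda R,\qquad |\bar a-a|\le\tfrac12Mh|t|. \tag{2.5}$$

Here $\bar a$ is the mean of the Jacobian coefficients at $x$ over the segment from $Du(x)$ to $Du(x')$. It obeys the bounds in (2.1).

Let $t^\pm$ be the positive and negative parts of $t$. Since $h\le\nu/\sigma$, the first inequality in (2.5) implies

$$\sum_et_e^-\le(1+K/\sigma)\sum_et_e^++K_1h/\nu .$$

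Therefore

$$|t|^2\le Q|t^+|^2+2K_1^2h^2/\nu^2,\qquad Q=4d(2+K/\sigma)^2. \tag{2.6}$$

Let $\psi=e^{\beta y}$ with $\beta=Q(1+M/\sigma)$. Using $e^s-1\ge s+\frac12(s^+)^2$, and then (2.5) and (2.6), we obtain

$$\begin{aligned}-a\cdot D\psi&\ge\psi\left(\beta\,a\cdot t+\tfrac12\beta^2\nu|t^+|^2\right)\\&\ge\psi\left(\frac{\beta\nu}2\Big(\frac\beta Q-\frac M\sigma\Big)|t|^2-\beta K_1-\frac{\beta^2K_1^2h^2}{Q\nu}\right)\ge c\nu|Dy|^2-C.\end{aligned}$$

The last step uses $e^{-\beta R}\le\psi\le e^{\beta R}$ and $h^2/\nu\le1/\sigma$.

Suppose next that $x\in\Omega$ and $x'\notin\Omega$. Then $\nu|Dy|^2$ and $|a\cdot D\psi|$ are at most $C\nu/h^2$. The indicator function of $\Omega$ satisfies $a\cdot D1_\Omega\ge\nu/h^2$ at such a point, and $a\cdot D1_\Omega\ge0$ on all of $\Omega$.

For a sufficiently large constant $C'$, the function $\Psi=C'(1+1_\Omega)-\psi$ is therefore nonnegative and satisfies $L\Psi\ge c\nu|Dy|^2$ on $\Omega$. The maximum principle gives $c\nu L^{-1}|Dy|^2\le\Psi\le2C'$, which is (2.4). The final assertion follows by integrating $\partial_\nu u^\nu$. □

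A change of viscosity moves both the root and the norm. The next lemma controls both. Set $C_2=\max(MC_1,K\sqrt{2/\lambda})$.

**Lemma 2.4.** *Let $\nu=(1+\theta)\nu'$ with $\nu'\ge\sigma h$ and $\theta\ge0$. Suppose that*

$$\theta(1+C_2\nu^{-1/2})\le\alpha,\qquad 0<\alpha\le1/32 .$$

*Then $\|u^{\nu'}-u^\nu\|_\nu\le2\alpha$, and $\|w\|_{\nu'}\le2\|w\|_\nu$ for every $w$ vanishing off $\Omega$.*

*Proof.* The operator $L$ and all brackets refer to $\nu$. We use the identity

$$(1+\theta)F_{\nu'}=F_\nu+\theta G, \tag{2.7}$$

which turns a change of viscosity into a first-order perturbation. By (2.2),

$$\frac{\theta M}\nu\big[\lambda|w|+K|Dw|\big]\le\theta\Big(1+K\sqrt{2/(\lambda\nu)}\Big)\|w\|_\nu\le\alpha\|w\|_\nu. \tag{2.8}$$

Let $z=u^{\nu'}-u^\nu$. Evaluate (2.7) at $u^{\nu'}$ and use $G(u^\nu)=-\nu Vu^\nu$ to get

$$|Lz|\le\tfrac12M|Dz|^2+\theta\nu|Vu^\nu|+\theta(\lambda|z|+K|Dz|).$$

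By Lemma 2.3, (2.2) and (2.8), the number $\zeta=\|z\|_\nu$ satisfies $\zeta\le\zeta^2+\alpha+\alpha\zeta$. This inequality excludes $\zeta=2\alpha$. It also holds with $\nu'$ replaced by any point of $[\nu',\nu]$. Since $\zeta$ depends continuously on that point and vanishes at $\nu$, we conclude that $\zeta<2\alpha$.

Now let $L'=F_{\nu'}'(u^{\nu'})$. By (2.7), $(1+\theta)L'=L+T$, where

$$T=F_\nu'(u^{\nu'})-L+\theta G'(u^{\nu'}).$$

From (2.2) and (2.8), $[Tw]\le(2\zeta+\alpha)[Lw]\le5\alpha[Lw]$.

Given $w$, set $p=(L')^{-1}|L'w|$. Then $(L+T)p=|(L+T)w|$, so $(1-5\alpha)[Lp]\le(1+5\alpha)[Lw]$. Since $\|p\|\le[Lp]$ and $\theta\le\alpha$,

$$\|w\|_{\nu'}=\frac M{\nu'}\|p\|\le(1+\alpha)\frac{1+5\alpha}{1-5\alpha}\|w\|_\nu\le2\|w\|_\nu.\qquad\square$$

### 2.3. Global convergence: Initial phase

It remains to start the iteration and combine the lemmas.

**Theorem 2.5.** *Let Assumption 1.1 hold. There is $\hat\kappa>0$, independent of the mesh, such that for every $\kappa\in(0,\hat\kappa]$ there is a mesh-independent $C$ with the following property. If $u_0$ is admissible and $\|D_eu_0\|\le R$ for all $e$, then the sequence defined by (1.5) and (1.6) satisfies*

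$$\|u_n-u^*\|\le C/n,\qquad n\ge1. \tag{2.9}$$

*Moreover $n_*\le C\sqrt N$, and*

$$\|u_{n_*+j}-u^*\|\le\frac{\sigma h}M\,8^{-2^j},\qquad j\ge1. \tag{2.10}$$

*In particular, accuracy $\tau$ is reached after $O(\sqrt N+\log\log(1/\tau))$ linear solves.*

*Proof.* Take

$$\hat\kappa=\min\left(\frac1{128(1+C_2)},\ \frac\lambda{1024\,dM^2R^2}\right).$$

We prove by induction that $\omega_n:=\omega_{\nu_n}(u_n-u^{\nu_n})\le1/16$.

For $n=0$ we have $|D(u_0-u^{\nu_0})|^2\le8dR^2$ and $\nu_0\ge1/\kappa$. Hence $\omega_0^2\le4dM^2R^2\kappa/\lambda\le1/256$.

Suppose that $\omega_n\le1/16$. Lemma 2.2 gives $\|u_{n+1}-u^{\nu_n}\|_{\nu_n}\le1/128$. We use only the weaker bound

$$\|u_{n+1}-u^{\nu_n}\|_{\nu_n}\le1/64. \tag{2.11}$$

By (1.6), $\nu_n/\nu_{n+1}-1\le\kappa\min(1,\sqrt{\nu_n})$, so Lemma 2.4 applies with $\alpha=1/128$. Thus

$$\omega_{n+1}\le\|u_{n+1}-u^{\nu_{n+1}}\|_{\nu_{n+1}}\le2\left(\tfrac1{64}+\tfrac1{64}\right)=\tfrac1{16}.$$

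For $n<n_*$ we have $\nu_n=1/\xi_n$. Then (2.11), Lemma 2.3 and (1.7) give

$$\|u_{n+1}-u^*\|\le\nu_n/M+2C_1\sqrt{\nu_n}\le C/(n+1).$$

For $n\ge n_*$ we have $\nu_n=\sigma h$, and Lemma 2.2 gives

$$2\omega_{n+1}\le2\|u_{n+1}-u^*\|_{\sigma h}\le(2\omega_n)^2 .$$

This proves (2.10). Since $n_*\le C\sqrt N$, (2.10) implies (2.9) for $n>n_*$. □

No assumption was made on the number, strength or geometry of the shocks.

## 3. Inexact Newton iteration

Suppose now that $u_{n+1}=u_n+s_n$, where $s_n$ vanishes off $\Omega$ and

$$(\delta_n^{-1}V+F'(u_n))s_n=-F(u_n)-\delta_n^{-1}Vu_n+r_n. \tag{3.1}$$

Before step $n_*$, a mesh-independent linear tolerance of order $n^{-2}$ is enough.

**Theorem 3.1.** *Let the hypotheses of Theorem 2.5 hold, with (3.1) in place of (1.5), and let $\tau>0$. Assume that $\|r_n\|\le\lambda\nu_n/(256M)$ for all $n$, and that $\|r_n\|\le\lambda\tau/4$ for $n\ge n_*$. Then (2.9) holds for $1\le n\le n_*$, and*

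$$\|u_{n_*+j}-u^*\|\le\max\left(\frac{\sigma h}M4^{-2^j},\ \tau\right),\qquad j\ge1 .$$

*Proof.* The term $|r_n|$ is added to the right side of (2.3). The conclusion of Lemma 2.2 becomes

$$\|u_{n+1}-u^{\nu_n}\|_{\nu_n}\le2\omega_n^2+\eta_n,\qquad \eta_n=\frac{2M\|r_n\|}{\lambda\nu_n}\le\frac1{128}.$$

So (2.11) still holds, and the induction is unchanged. For $n\ge n_*$,

$$4\omega_{n+1}\le4\|u_{n+1}-u^*\|_{\sigma h}\le\max\big((4\omega_n)^2,8\eta_n\big).$$

Since $4\omega_{n_*}\le1/4$ and $8\eta_n<1$, it follows that

$$\|u_{n_*+j}-u^*\|_{\sigma h}\le\max\Big(4^{-2^j},\ 2\sup_{n\ge n_*}\eta_n\Big).$$

Now apply (2.2). □

To count operations we use Theorem 2 of [1]. Let $A=sI-B$ be an invertible M-matrix with $m$ nonzero entries. A randomized algorithm constructs, with high probability, a solver for $A$ whose expected relative $\ell^2$ residual is at most $\epsilon$. The cost is $m^{1+o(1)}$ times a polylogarithm of $1/\epsilon$ and of $s\max(\|A^{-1}\|_1,\|A^{-1}\|_\infty)$.

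**Corollary 3.2.** *Let the hypotheses of Theorem 2.5 hold. Assume that $u_0$ and $g(\cdot,0)$ are bounded independently of $N$, and that one evaluation of $g$ and $g_q$ costs $O(1)$ operations. For each fixed $k$, $u^*$ can be computed to accuracy $N^{-k}$ in $N^{d+1/2+o(1)}$ expected arithmetic operations.*

*Proof.* Each matrix $A$ in (3.1) is an M-matrix with $O(N^d)$ nonzero entries, of size $O(N^2)$. It satisfies $\|A^{-1}\|_\infty\le1/\lambda$ and $\|A^{-1}\|_1\le N^d/\lambda$. The right sides and the reciprocals of the tolerances are bounded by powers of $N$. By Markov's inequality, one call to the solver meets the tolerance with probability bounded away from zero. We check the residual and repeat the call if necessary. By Theorem 3.1, $O(\sqrt N)$ systems suffice. □

## 4. A model problem with a shock

We now show that the exponent $1/2$ cannot be lowered by any timestep rule. In the example, one step with viscosity $\mu$ moves the shock upstream by at most $O(\mu\log N)$. A large viscosity does not help, because it cannot move the shock upstream at all once the shock is within $\sqrt\mu$ of its inviscid position.

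### 4.1. The problem

Let $d=1$, $\Omega=\Gamma$ and $\lambda=32$, and let $N$ be a multiple of $8$. Define a convex flux $f$ with $f(0)=0$ as follows. Its derivative takes the values $-2,0,0,1$ at $-5,-3,-2,-1$, is affine between these points, and is constant outside them. Then

$$f(p)=\begin{cases}-\frac32+\frac12(p+3)^2,&-5\le p\le-3,\\ -\frac32,&-3\le p\le-2,\\ p,&p\ge-1,\end{cases}$$

and $f\le0$ exactly on $[p_*,0]$, where $p_*=-3-\sqrt3$. For $0\le x\le\frac12$ set

$$H(x,p)=b(x)f(p)-S(x),\qquad b(x)=\min(1,8x,4-8x),$$

and let $H(-x,p)=H(x,-p)$.

To define $S$, let $\ell=1/(24\lambda)$. Let $\ell_1\in(0,\ell]$ be a small constant, fixed in Lemma 4.3, and put $x_s=\frac14+\ell+\ell_1$. Define continuous functions $W$ and $Z$ on $[\frac14,\frac12]$ by these conditions:

- $W(\frac14)=0$, $W'=-3-\sqrt{2Z}$ on $[\frac14,x_s]$, and $W$ is constant on $[x_s,\frac12]$;
- $Z=\frac32-\lambda W$ on $[\frac14,\frac14+\ell]$, $Z$ is affine on $[\frac14+\ell,x_s]$, and $Z=(x-x_s)/\ell_1$ on $[x_s,\frac12]$.

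Then $|W'|\le5$ and $-1\le\lambda W\le0$. On $[\frac14,\frac14+\ell]$ we have $\frac32\le Z\le2$ and $W'<-4$. Finally let

$$S=0\ \text{ on }[0,\tfrac14],\qquad S=\lambda W+Z-\tfrac32\ \text{ on }[\tfrac14,\tfrac12].$$

The function $S$ is Lipschitz and vanishes on $[0,\frac14+\ell]$. It is at least $-\frac52$, and it is negative only within $[x_s-\ell_1,x_s+\frac52\ell_1]$. By construction, $W$ solves (1.2) on $(\frac14,x_s)$.

Write $x_j=jh$ and $v_j=(u(x_{j+1})-u(x_j))/h$. We use the Lax–Friedrichs scheme

$$F(u)(x_j)=\lambda u(x_j)+H\big(x_j,\tfrac12(v_{j-1}+v_j)\big)+2hVu(x_j). \tag{4.1}$$

It satisfies part 1 of Assumption 1.1 with $\sigma=1$, and it satisfies (1.4). Hence Theorem 2.5 applies with $u_0=0$.

**Theorem 4.1.** *There are $\ell_1>0$ and $c>0$ such that the following hold for (4.1), with $u_0=0$ and $N$ sufficiently large.*

1. *For every sequence $\delta_n\in(0,\infty]$, the iterates (1.5) satisfy*
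$$\|u_n-u^*\|\ge\frac c{n\log N}\qquad\text{for }1\le n\le\frac{c\sqrt N}{\log N}.$$
2. *If $\delta_n^{-1}V$ in (1.1) is replaced by arbitrary nonnegative diagonal matrices, then $\|u_n-u^*\|\ge c$ for $n\le cN/\log N$.*

Part 1 includes adaptive and nonmonotone rules, and rules that take several Newton steps at each viscosity. Part 2 includes switched evolution relaxation and local timestepping.

### 4.2. Position and motion of the shock

We first locate the shock of $u^*$.

**Lemma 4.2.** *At the grid points of $[\frac14,\frac14+\ell]$ we have $|u^*-W|\le C\sqrt h$.*

*Proof.* Let $W_\pm$ be the even continuous functions that equal $0$ on $[0,\frac14]$ and $W$ on $[\frac14,x_s]$, and that have slopes $1/\ell_1$ and $-3$, respectively, on $[x_s,\frac12]$. Then $W_+$ is a viscosity supersolution of (1.2) and $W_-$ is a viscosity subsolution. On the smooth pieces this follows by substitution. At the kinks only two tests arise. For $W_+$ at $x_s$ we need $f\ge-\frac32$, and for $W_-$ at $\frac14$ we need $f\le0$ on $[p_*,0]$. Both hold.

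As in [4], maximize $u^*(x)-W_+(y)-|x-y|^2/(2\sqrt h)$ over grid points $x$ and all $y$. At a maximum, $p=(x-y)/\sqrt h$ is bounded because $W_+$ is Lipschitz. The supersolution property gives $\lambda W_+(y)+H(y,p)\ge0$. Monotonicity of the scheme gives $\lambda u^*(x)+H(x,p)\le2\sqrt h$. Subtracting, we obtain $u^*\le W_++C\sqrt h$. The bound $u^*\ge W_--C\sqrt h$ is symmetric. □

Call $u$ *supersonic up to* $x_J=\frac14+t$, where $0\le t\le\ell$, if $v_j\ge-1$ for $0\le j\le J$. Such a function falls by at most $t$ on $[\frac14,x_J]$, whereas $u^*$ falls by at least $4t-C\sqrt h$. Hence there is $C_3$ such that

$$\|u-u^*\|\ge t\qquad\text{if }t\ge C_3\sqrt h. \tag{4.2}$$

The function $F'(u)u-F(u)$ is bounded independently of $u$ and $h$, because $pf'(p)-f(p)$ is bounded. By the maximum principle, the iterates in both parts of Theorem 4.1 satisfy $\|u_n\|\le A$ for a constant $A\ge1$.

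Now consider one step of (1.5), and let $\mu=2h+\delta_n^{-1}$. The iterates of (1.5) are even. If $u_n$ is supersonic up to $x_J$, then $u_{n+1}$ satisfies

$$\lambda u(x_j)+\tfrac12b(x_j)(v_{j-1}+v_j)-\frac\mu h(v_j-v_{j-1})=0,\qquad0\le j\le J. \tag{4.3}$$

So $u_{n+1}=\gamma\phi$ on $[0,x_{J+1}]$ for some $\gamma$, where $\phi$ is the even solution of this recurrence with $\phi(0)=1$. The slopes $\phi_j'$ of $\phi$ satisfy $\phi_0'=\lambda h/(2\mu)$ and

$$\big(\mu/h-\tfrac12b(x_j)\big)\phi_j'=\big(\mu/h+\tfrac12b(x_j)\big)\phi_{j-1}'+\lambda\phi(x_j).$$

They are therefore positive and increasing, and

$$\phi_j'\ge(1+h/\mu)\,\phi_{j-1}'\qquad\text{for }\tfrac18\le x_j\le\tfrac38. \tag{4.4}$$

**Lemma 4.3.** *Let $\ell_1$ be sufficiently small and $h\le\ell_1/10$. If $u_n$ is supersonic up to $x_J=\frac14+t$ and $\mu\ge t^2$, then so is the iterate $u_{n+1}$ given by (1.5).*

*Proof.* Write $u=u_{n+1}$ and suppose the conclusion fails. Then $\gamma<0$, so $u(x_{J+1})<0$ and $v_J<-1$.

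Since $f$ is convex, the Newton iterate satisfies $F(u)+\delta_n^{-1}Vu\ge0$. For $J<j\le N/2$ this reads

$$T_j(v_{j-1},v_j)\le\lambda u(x_j)-S(x_j),\qquad T_j(p,q):=\frac\mu h(q-p)-b(x_j)f\Big(\frac{p+q}2\Big).$$

Because $\mu\ge2h$ and $|f'|\le2$, $T_j$ is strictly decreasing in $p$ and strictly increasing in $q$. Thus $v_{j-1}\le q_{j-1}$ implies $v_j\le q_j$, provided that

$$T_j(q_{j-1},q_j)\ge\lambda u(x_j)-S(x_j). \tag{4.5}$$

We use this inductively to bound $v_j$ by negative numbers $q_j$ for all $J\le j\le N/2$. That contradicts the symmetry $v_{N/2}=-v_{N/2-1}$. During the induction $u$ is decreasing, and hence negative.

*Case 1: $\mu\ge10\ell_1$.* Take

$$q_j=-1+\frac h\mu\sum_{J<i\le j}S^-(x_i).$$

Since $h\sum_{J<i\le N/2}S^-(x_i)\le9\ell_1$, we have $-1\le q_j<0$. Then $T_j(q_{j-1},q_j)\ge S^-(x_j)$, which gives (4.5).

*Case 2: $\mu<10\ell_1$.* Put $\eta=80\lambda\sqrt\mu$. We fix $\ell_1$ so small that, for all such $\mu$,

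$$3\sqrt\mu\le\ell,\qquad4e^{-1/(8\sqrt\mu)}\le\sqrt\mu,\qquad\eta\le1,\qquad4\eta^2\ell_1\le\mu .$$

We first pass through the shock layer. Let $J'=J+\lceil\sqrt\mu/h\rceil$. Since $t\le\sqrt\mu$, we have $x_{J'+1}\le\frac14+3\sqrt\mu$, so $S=0$ up to that point. For $J\le j\le J'$ take

$$q_j=p_*+(-1-p_*)\Big(1-\frac h{8\mu}\Big)^{j-J}.$$

By convexity $f(p)\le-\frac14(p-p_*)$ on $[p_*,-1]$, so $T_j(q_{j-1},q_j)\ge0$. Hence (4.5) holds, and $v_{J'}\le p_*+\sqrt\mu$.

We next pass the point $x_s$. Let $P=-3-\sqrt{2(Z-\eta)^+}$ on $[\frac14,x_s]$, and let $P=-3$ to the right of $x_s$. For $j\ge J'$ use the new bounds

$$q_j=P(x_{j+1})+\rho_j,\qquad\rho_j=\frac h\mu\sum_{J'<i\le j}(\eta-Z(x_i))^+ .$$

The summand vanishes unless $|x_i-x_s|\le\eta\ell_1$. Thus $\rho_j\le\eta(2\eta\ell_1+h)/\mu\le1$, and $q_j\le-2$. Since $Z(x_{J'+1})\le\frac32+15\lambda\sqrt\mu$, we also have $q_{J'}\ge p_*+\sqrt\mu\ge v_{J'}$.

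If $x_j>\frac38$, then $q_j=q_{j-1}$ and $S(x_j)\ge0$, so (4.5) holds. Otherwise $b(x_j)=1$. The function $P$ has Lipschitz constant at most $5\lambda$ on $[\frac14,\frac14+\ell]$ and is nondecreasing afterward. Also $f$ is nonincreasing on $(-\infty,-2]$. Therefore

$$\begin{aligned}T_j(q_{j-1},q_j)&\ge(\eta-Z(x_j))^+-5\lambda\mu+\tfrac32-(Z(x_j)-\eta)^+-5\lambda h\\&\ge\tfrac32-Z(x_j)+\tfrac12\eta .\end{aligned}$$

By the definition of $S$, (4.5) will follow from

$$\lambda(u-W)(x_j)\le\eta/2. \tag{4.6}$$

To prove (4.6) for $x_j\le x_s$, start from $u(x_{J'+1})<0$ and sum the bounds $v_i\le q_i$ already obtained. There are four contributions to $u-W$:

- the initial gap $-W(x_{J'+1})$ is at most $15\sqrt\mu$;
- replacing the sum of $hP(x_{i+1})$ by an integral costs at most $4h$, since $P$ has variation at most $4$;
- $\int(P-W')\le\eta\int_{1/4}^{x_s}\sqrt{2/Z}\le5\ell\eta$;
- $h\sum\rho_i\le\eta\ell_1+h$.

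Beyond $x_s$, $u$ decreases and $W$ is constant, so at most another $5h$ is added. In all cases

$$(u-W)(x_j)\le20\sqrt\mu+6\ell\eta=\frac\eta{2\lambda}.$$

This is (4.6), and the induction is complete. □

*Proof of Theorem 4.1.* We begin with part 1. Suppose that $u_n$ is supersonic up to $x_J=\frac14+t_n$. If $\mu\ge t_n^2$, Lemma 4.3 allows $t_{n+1}=t_n$.

If $\mu<t_n^2$, we use the bound $|v_J|\le2AN$ for $u_{n+1}$. By (4.4), $|v_j|\le1$ for $0\le j\le J-m$, where $m=\lceil(2\mu/h)\log(2AN)\rceil$, provided that $x_{J-m}\ge\frac14$. Here $mh\le C_4t_n^2\log N$ for a constant $C_4$.

Since $u_0=0$, we may start with the largest multiple $t_0$ of $h$ not exceeding $1/(2C_4\log N)$. The proviso then holds at every step, and in both cases

$$t_n-C_4t_n^2\log N\le t_{n+1}\le t_n .$$

Hence $1/t_{n+1}\le1/t_n+2C_4\log N$, and $t_n\ge c/(n\log N)$ for $n\ge1$. Part 1 follows from (4.2).

For part 2, let $\Theta_n$ be the diagonal matrices, and let $\phi$ correspond to $\mu=2h$. Now $\phi_0'=8$, so $h\phi_j'\le\phi(x_{j+1})\le2\phi_j'$. By (4.4) there is $m=O(\log N)$ such that

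$$A\phi(x-mh)/\phi(x)\le h/2\qquad\text{at all grid points }\tfrac14\le x\le\tfrac38 .$$

Let $X_0$ be the last grid point in $[0,\frac14+\ell]$. Put $X_n=X_0-nmh$ and $\Phi_n=A\phi/\phi(X_n+h)$. We claim that, as long as $X_n\ge\frac14$,

$$|u_n|\le\min(\Phi_n,h/2)\qquad\text{for }|x|\le X_n+h. \tag{4.7}$$

This is true for $n=0$. If it holds for $n$, then the slopes of $u_n$ in this interval lie in $[-1,1]$. So for $|x|\le X_n$,

$$(\Theta_n+L_0)u_{n+1}=\Theta_nu_n,$$

where $L_0$ is the linear operator in (4.3), extended by reflection. We have $L_0\Phi_n=0$ there, and $|u_{n+1}|\le A=\Phi_n$ at $\pm(X_n+h)$. The maximum principle gives $|u_{n+1}|\le\Phi_n$. By the choice of $m$, and since $\Phi_n\le\Phi_{n+1}$, this implies (4.7) for $n+1$.

Thus $u_n$ is supersonic up to $X_n$. For $n\le cN/\log N$ we have $X_n\ge\frac14+\ell/2$, and (4.2) gives $\|u_n-u^*\|\ge\ell/2$. □

## 5. Conclusions

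For schemes that satisfy Assumption 1.1, a steady state with shocks can be computed without following the transient and without convexity. Viscous continuation needs $O(\sqrt N)$ linear solves before quadratic convergence begins. On the model problem no timestep rule for this iteration gains more than a logarithmic factor, while Ψtc with diagonal scaling needs nearly as many steps as explicit marching.

The lower bounds concern the iterations (1.1) and (1.5), not all algorithms. The constants in the upper bound have not been optimized, and we report no computations. The analysis does not cover upwind schemes that lack strict monotonicity, nonsmooth Hamiltonians, unstructured meshes, or the case $\lambda=0$. It also relies on a scalar potential with a maximum principle. We do not know whether a similar bound holds for general multidimensional conservation laws, or for systems such as the Euler equations treated in [10].
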